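# The Uncontrollable Space in the Simultaneous Control of Wave Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu proved that $n$ wave equations with one common internal control are exactly controllable up to a finite-dimensional space. His hypotheses are the geometric control condition, strict ordering of the metrics in the control region, and finite order of contact with the boundary. We study how large this space can be under the same hypotheses. In dimension one, its dimension is at most $2n(n-1)$, and this bound is attained. With several controls, the optimal bound is given by the ranks of the partial Kalman matrices. In every dimension $d\ge2$ there is no bound, already for two equations on a ball controlled from a fixed shell. Finally, two equations whose metrics are analytic and ordered on the closed domain lose no mode. For $d\geq 2$, three such equations on a spherical shell can be uncontrollable even though the control acts everywhere.

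## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected open set, and let $\omega\subset\Omega$ be open and nonempty. Let $K_1,\dots,K_n$ be symmetric positive definite matrices, smooth on $\overline\Omega$. We write
$$\kappa_j=(\det K_j)^{-1/2},\qquad \Delta_j=\kappa_j^{-1}\operatorname{div}(\kappa_jK_j\nabla\,\cdot),$$
so that $\Delta_j$ is the Laplace–Beltrami operator of the metric $g_j=K_j^{-1}$. Given a real $n\times m$ matrix $B=(b_{jl})$ with no zero row, consider the system
$$
\begin{cases}
(\partial_t^2-\Delta_j)u_j=\mathbf 1_\omega\sum_{l=1}^m b_{jl}f_l&\text{in }]0,T[\times\Omega,\\
u_j=0&\text{on }]0,T[\times\partial\Omega,
\end{cases}
\qquad 1\le j\le n. \tag{1.1}
$$
All functions are real valued. When $m=1$ we write $b_j=b_{j1}$.

**Definition 1.1.** The *reachable space* $\mathcal R_T\subset(H_0^1(\Omega)\times L^2(\Omega))^n$ consists of the states at time $T$ of the solutions of (1.1) with zero initial data and controls $f_l\in L^2(]0,T[\times\omega)$.

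Exact controllability means that $\operatorname{codim}\mathcal R_T=0$. Niu [8] works under the following hypotheses, which we call **(H)**.

1. For each $j$, every unit speed generalized geodesic of $g_j$ meets $\omega$ at some time in $]0,T[$. This is the geometric control condition (GCC).
2. $K_1>K_2>\dots>K_n$ in $\omega$, as quadratic forms.
3. The geodesics of each $g_j$ have no contact of infinite order with $\partial\Omega$.

For $m=1$, he shows that (H) gives exact controllability modulo a finite-dimensional space $E$. The smallest possible value of $\dim E$ is $\operatorname{codim}\mathcal R_T$. The obstruction comes from the following eigenfunctions.

**Definition 1.2.** For $\lambda>0$, the space $\mathcal I_\lambda$ of *invisible modes* consists of all $(\phi_1,\dots,\phi_n)\in H^1_0(\Omega)^n$ such that
$$-\Delta_j\phi_j=\lambda\phi_j\ \text{ in }\Omega\quad(1\le j\le n),\qquad \sum_{j=1}^n b_{jl}\kappa_j\phi_j=0\ \text{ in }\omega\quad(1\le l\le m).$$

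The finiteness of $\dim E$ is proved by compactness, which gives no estimate. We ask whether it can be improved to a bound that does not depend on the metrics. The answer is yes in dimension one, where we find the best bound, and no in every higher dimension.

The closest earlier results are the following.

- For a scalar wave equation under GCC, Bardos, Lebeau and Rauch [1] proved that the invisible solutions form a finite-dimensional space, which is trivial for time-independent coefficients. Nonzero invisible solutions under GCC were recently obtained by Filippas, Laurent and Léautaud [4] and by Liao, Lü and Zhang [7]. They use time-dependent potentials, whereas (1.1) is autonomous and has no potential.
- For coupled waves with equal speeds, Cui, Laurent and Wang [2] obtained controllability up to finite codimension. For parabolic systems, Duprez and Lissy [3] showed that approximate controllability can fail even when the support of the coupling meets the control region.
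- For different speeds, Tebou [9] studied constant coefficients, and Lazar and Zuazua [6] reduced averaged observability to nonstandard unique continuation problems. Niu characterized the controllability of (1.1) for $K_j=d_j\mathrm{Id}$ by the Kalman condition, and treated two ordered analytic metrics with proportional densities [8, Theorem 2.10, Proposition 5.3].
- Niu also constructed one invisible mode for $d=1$, $n=2$ [8, Theorem 5.1]. His product examples in higher dimension [8, Remark 5.2] satisfy neither GCC nor the strict ordering.

To our knowledge, no general bound on $\dim E$ was known, nor any example with $d\ge2$ that satisfies (H) and is not controllable.

### 1.1. Plan of the paper

Section 2 states the results. Section 3 reduces the problem to counting invisible modes and collects facts on radial metrics. Section 4 treats dimension one, and Section 5 treats higher dimensions. Section 6 concerns analytic metrics and controls acting everywhere.

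### 1.2. Ideas of the proof

In dimension one, we differentiate the invisibility relation at one point. The invisible eigenvalues are then roots of a polynomial whose degree we compute. Chebyshev polynomials give a system for which all the roots occur, with full multiplicity.

In higher dimension, the difficulty is to keep GCC. A radial metric has closed geodesics on its largest sphere, so the cancellation must take place there. We solve a nonlinear differential equation to obtain two ordered metrics near such a sphere whose separated equations coincide for every angular momentum. Outside $\omega$, we stretch the radial direction so that finitely many of these local solutions become Dirichlet eigenfunctions. This creates no trapped ray.

For the example with three equations, we prescribe the eigenfunctions and solve for the metrics, an idea taken from [8, Theorem 5.1].

## 2. Main results

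Let $D$ be an $n\times n$ diagonal matrix with distinct positive entries. Set
$$\rho_r=\operatorname{rank}[B\,|\,DB\,|\cdots|\,D^{r-1}B],\qquad \delta(D,B)=\sum_{r\ge1}(n-\rho_r).$$
Some combination of the columns of $B$ has no zero entry, so $\rho_n=n$ by the Vandermonde determinant. If $m=1$, then $\rho_r=\min(r,n)$ and $\delta(D,B)=n(n-1)/2$.

**Theorem 2.1.** *Let $d=1$, $x_0\in\omega$, and $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1>\dots>d_n>0$.*

1. *If (H) holds and $K_j(x_0)=d_j$ for all $j$, then*
$$\operatorname{codim}\mathcal R_T\le4\,\delta(D,B).\tag{2.1}$$
2. *If $\overline\omega\subset\Omega$, there are smooth $K_1>\dots>K_n>0$ on $\overline\Omega$ with $K_j(x_0)=d_j$ such that, for all large $T$ and every $B$ with no zero row, (H) holds and (2.1) is an equality.*

*In particular, with one control, the largest codimension compatible with (H) is exactly $2n(n-1)$.*

**Theorem 2.2.** *Let $d\ge2$, $n=2$, $m=1$, and*
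$$\Omega=\{|x|<1\},\qquad \omega=\{r_-<|x|<r_+\},\qquad 0<r_-<r_+<1.$$
*Given $T>0$, $\Gamma\ge1$ and $N\ge1$, there are smooth positive definite $K_1,K_2$ such that:*

1. *(H) holds;*
2. *$K_1>\Gamma K_2$ on all of $\overline\Omega$;*
3. *$\mathcal I_\lambda\ne\{0\}$ for at least $N$ distinct values of $\lambda$.*

*In particular, $\operatorname{codim}\mathcal R_{T'}\ge2N$ for every $T'>0$.*

Thus no bound holds even when $\Omega$, $\omega$, $T$ and $B$ are fixed and the speeds are far apart. The same is true for each $n>2$: add equations whose matrices are large multiples of $K_1$, and extend the modes by zero.

These examples rely on modifying the metrics outside $\omega$. That freedom is lost if $\omega=\Omega$ or if the metrics are analytic.

**Theorem 2.3.** *Let $m=1$, and suppose that:*

1. *$K_1>\dots>K_n$ on $\overline\Omega$;*
2. *either $\omega=\Omega$, or all the $K_j$ are real analytic in $\Omega$;*
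3. *either $n=2$, or $n=3$ and $d=1$.*

*Then $\mathcal I_\lambda=\{0\}$ for all $\lambda$. If (H) also holds, (1.1) is exactly controllable.*

For metrics ordered up to the boundary, this removes the assumption of proportional densities from [8, Proposition 5.3]. The next result shows that it does not extend to three equations in any dimension $d\ge2$. Let $\mathscr H_\ell$ be the space of spherical harmonics of degree $\ell$ on $\mathbb S^{d-1}$.

**Theorem 2.4.** *Let $d\ge2$, $n=3$, $m=1$, and $\omega=\Omega=\{1<|x|<3\}$. For every $\ell\ge0$ there are $K_1>K_2>K_3>0$, real analytic on $\overline\Omega$, such that for every $T>0$, (H) holds and*
$$\operatorname{codim}\mathcal R_T\ge2\dim\mathscr H_\ell.$$

**Remark 2.5.** For $d\ge3$ the right-hand side is unbounded in $\ell$. For $d=2$ it is at most $4$, and we do not know whether the codimension is bounded in terms of $n$ when $\omega=\Omega$.

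## 3. Preliminaries

### 3.1. Reduction to invisible modes

Let $\mathcal N_T$ be the space of solutions $(v_j)$ of (1.1) with $f=0$ and data in $(L^2\times H^{-1})^n$ such that $\sum_jb_{jl}\kappa_jv_j=0$ in $]0,T[\times\omega$ for all $l$. The only result from control theory that we use is the following.

**Theorem 3.1** ([8, Theorem 2.1 and §§4.2–4.3]). *If $m=1$ and (H) holds, then $\mathcal R_T$ has finite codimension, and $\mathcal N_T$ is finite-dimensional and stable under $\partial_t$.*

**Lemma 3.2.** *For every $T>0$ and every $m$, we have $\operatorname{codim}\mathcal R_T\ge2\sum_\lambda\dim\mathcal I_\lambda$. Under (H), equality holds.*

*Proof.* Let $u$ solve (1.1) with zero initial data, and let $v$ be a free solution of finite energy. The energy inner product of their states at time $T$ equals
$$\sum_l\int_0^T\!\!\int_\omega f_l\sum_jb_{jl}\kappa_j\partial_tv_j\,dx\,dt.$$
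The map $v\mapsto\partial_tv$ is an isomorphism from free solutions of finite energy onto free solutions with data in $(L^2\times H^{-1})^n$. It therefore identifies $\mathcal R_T^\perp$ with $\mathcal N_T$. For $\Phi\in\mathcal I_\lambda$, both $\cos(\sqrt\lambda t)\Phi$ and $\sin(\sqrt\lambda t)\Phi$ belong to $\mathcal N_T$. This proves the inequality.

Assume (H), and choose $c\in\mathbb R^m$ such that $Bc$ has no zero entry. Replacing $B$ by $Bc$ can only shrink $\mathcal R_T$ and enlarge $\mathcal N_T$. By Theorem 3.1, $\mathcal R_T$ has finite codimension. Being the range of a bounded operator, it is then closed.

The wave generator is skew-adjoint, so Theorem 3.1 also shows that each element of $\mathcal N_T$ is a finite sum
$$\sum_\lambda\big(\cos(\sqrt\lambda t)\Phi_\lambda+\sin(\sqrt\lambda t)\Psi_\lambda\big),$$
where $\Phi_\lambda,\Psi_\lambda$ solve the Dirichlet eigenvalue equations. These functions of $t$ are linearly independent on $]0,T[$. Hence $\Phi_\lambda,\Psi_\lambda\in\mathcal I_\lambda$. ∎

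### 3.2. Radial metrics

Let $d\ge2$, $p=d-1$ and $\mu_\ell=\ell(\ell+d-2)$. Let $z$ be $r=|x|$, or an increasing affine function of $r$. We consider metrics
$$g=v(z)^2dz^2+R(z)^2g_{\mathbb S^{p}},\qquad A=v^{-2}.$$
For two such metrics, $K_1>\Gamma K_2$ means that $v_2>\sqrt\Gamma v_1$ and $R_2>\sqrt\Gamma R_1$.

For $0\neq Y\in\mathscr H_\ell$, the function $\phi=f(z)Y$ solves $-\Delta_g\phi=\lambda\phi$ if and only if
$$\Big(\frac{R^pf'}{v}\Big)'=(\mu_\ell R^{-2}-\lambda)\,vR^pf.\tag{3.1}$$
In terms of $w=vR^pf$, this reads
$$\Big(Aw'+\Big(\frac{A'}2-pA\frac{R'}R\Big)w\Big)'=(\mu_\ell R^{-2}-\lambda)w.\tag{3.2}$$
The Riemannian volume is $\kappa\,dx=vR^p\,dz\,d\sigma$, so
$$\kappa\phi=r^{-p}\frac{dz}{dr}\,wY.\tag{3.3}$$
The factor in front of $wY$ does not depend on the metric. Invisibility is therefore a linear relation between the functions $w$.

**Lemma 3.3.** *Let $g$ be a smooth radial metric on a closed ball or shell $\overline\Omega$.*

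1. *If the outward derivative of $R$ is negative on $\partial\Omega$, every tangential contact has order two and there is no gliding ray. In particular, $\omega=\Omega$ satisfies GCC for every $T>0$.*
2. *Let $\Omega$ be the unit ball. Suppose that $g$ is a constant multiple of the Euclidean metric near $0$, that $R'>0$ on $]0,r_-]$, and that $R'<0$ on $[r_+,1]$. Then $\{r_-<|x|<r_+\}$ satisfies GCC in some finite time.*

*Proof.* Let $s=\int v\,dz$ be the radial arclength. Along a unit speed geodesic,
$$\ddot s=(1-\dot s^2)\,\frac{\partial_sR}R.$$
At a tangency, $\dot s=0$, and $\ddot s$ is nonzero and directed into $\Omega$. Every glancing point is thus diffractive, which proves the first assertion.

For the second, let $L$ be the radius of the ball for $g$. A ray that avoids the shell stays in $\{r\ge r_+\}$ or in $\{r\le r_-\}$.

In the first region, $\partial_sR/R\le-c<0$. Hence $\dot s$ is nonincreasing, including at reflections. Each of the phases $\dot s>1/2$ and $\dot s<-1/2$ lasts at most $2L$, and the phase $|\dot s|\le1/2$ lasts at most $4/(3c)$.

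In the second region, $\partial_sR/R\ge c>0$. Hence $\dot s$ is nondecreasing, including at a passage through the origin, and the same bounds apply. ∎

## 4. The One-Dimensional Case

We prove Theorem 2.1. Write $\delta=\delta(D,B)$, and let $B_l$ be the $l$-th column of $B$. By Lemma 3.2, we must show that $\sum_\lambda\dim\mathcal I_\lambda\le2\delta$ and that equality can occur.

### 4.1. The upper bound

Let $(\phi_j)\in\mathcal I_\lambda$ and $w_j=\kappa_j\phi_j$. Then
$$w_j''=\alpha_jw_j'+(\beta_j-\lambda/K_j)w_j,$$
where $\alpha_j,\beta_j$ are smooth and independent of $\lambda$. Hence $w_j^{(k)}=P_{j,k}w_j+Q_{j,k}w_j'$, where $P_{j,0}=1$, $Q_{j,0}=0$, and
$$P_{j,k+1}=P_{j,k}'+(\beta_j-\lambda/K_j)Q_{j,k},\qquad Q_{j,k+1}=P_{j,k}+Q_{j,k}'+\alpha_jQ_{j,k}.$$
These are polynomials in $\lambda$ with coefficients smooth in $x$. Write $O(\lambda^s)$ for such a polynomial of degree at most $s$. By induction,
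$$
\begin{aligned}
P_{j,2s}&=(-\lambda/K_j)^s+O(\lambda^{s-1}),&\quad Q_{j,2s}&=O(\lambda^{s-1}),\\
P_{j,2s+1}&=O(\lambda^s),& Q_{j,2s+1}&=(-\lambda/K_j)^s+O(\lambda^{s-1}).
\end{aligned}\tag{4.1}
$$

The vectors $D^{-s}B_l$ with $0\le s<r$ span a space of dimension $\rho_r$, as one sees by multiplying them by $D^{r-1}$. By successively completing bases, we find a set $S$ of $n$ pairs $(s,l)$ such that $(D^{-s}B_l)_{(s,l)\in S}$ is a basis of $\mathbb R^n$ and, for each $r$, exactly $\rho_r$ pairs have $s<r$. Thus
$$\sum_{(s,l)\in S}s=\sum_{r\ge1}\#\{(s,l)\in S:s\ge r\}=\delta.$$

Invisibility gives the $2n$ equations
$$\sum_jb_{jl}w_j^{(2s)}(x_0)=0,\qquad\sum_jb_{jl}w_j^{(2s+1)}(x_0)=0,\qquad(s,l)\in S.$$
They form a linear system in the $2n$ unknowns $(w_j(x_0))_j,(w'_j(x_0))_j$, with a polynomial matrix $M(\lambda)$. A mode is determined by these Cauchy data, so $\dim\mathcal I_\lambda\le\dim\ker M(\lambda)$.

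Divide the two rows indexed by $(s,l)$ by $(-\lambda)^s$, and let $\lambda\to\infty$. By (4.1), the resulting matrix converges to
$$\begin{pmatrix}V&0\\ *&V\end{pmatrix},$$
where $V$ is the invertible matrix with rows $(D^{-s}B_l)^{t}$. Therefore $\det M$ is a nonzero polynomial of degree $2\delta$.

If $\dim\ker M(\lambda_0)=k$, then after a constant change of basis $k$ columns of $M(\lambda)$ are divisible by $\lambda-\lambda_0$. So $\lambda_0$ is a root of $\det M$ of multiplicity at least $k$. Summing over $\lambda_0$ gives $\sum_\lambda\dim\mathcal I_\lambda\le2\delta$.

### 4.2. An extremal system

Translate so that $x_0=0$, and let $J\subset\Omega$ be a compact interval containing $\omega$. Take $\varepsilon>0$ with $\varepsilon^2x^2<d_n$ on $\overline\Omega$. Let $\chi_-,\chi_+\ge0$ be smooth functions of integral one, compactly supported in the left and right components of $\Omega\setminus J$ respectively. Define
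$$\theta_j(x)=\arccos\Big(-\frac{\varepsilon x}{\sqrt{d_j}}\Big)+\int_0^x(t_j^-\chi_-+t_j^+\chi_+).$$
We choose successively $0\le t_1^\pm\le\dots\le t_n^\pm$ so that $\theta_j\in\pi\mathbb Z$ at both ends of $\Omega$. Then $0<\theta_1'<\dots<\theta_n'$ on $\overline\Omega$. Set
$$K_j=(\varepsilon/\theta_j')^2.$$
These coefficients are strictly ordered, and $K_j=d_j-\varepsilon^2x^2$ on $J$. In dimension one there is no tangential contact and GCC holds for large $T$. So (H) holds for large $T$.

Since $\Delta_j=\varepsilon^2\partial_{\theta_j}^2$, the function $\sin k\theta_j$ is a Dirichlet eigenfunction with eigenvalue $\varepsilon^2k^2$ for every integer $k\ge1$. Let $\mathsf T_k$ be the Chebyshev polynomial, defined by $\mathsf T_k(\cos\theta)=\cos k\theta$. It has degree $k$ and the parity of $k$. On $J$ we obtain
$$d_j^{k/2}\kappa_j\sin k\theta_j=-\frac{d_j^{k/2}}{\varepsilon k}\frac d{dx}\mathsf T_k\Big(-\frac{\varepsilon x}{\sqrt{d_j}}\Big)=\sum_{0\le s<k/2}\gamma_{k,s}\,d_j^s\,x^{k-2s-1},$$
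where the constants $\gamma_{k,s}$ do not depend on $j$.

Consequently $(c_jd_j^{k/2}\sin k\theta_j)_j$ is invisible whenever $c\in\mathbb R^n$ is orthogonal to all $D^sB_l$ with $0\le s<\lceil k/2\rceil$. It follows that
$$\sum_{k\ge1}\dim\mathcal I_{\varepsilon^2k^2}\ge\sum_{k\ge1}\big(n-\rho_{\lceil k/2\rceil}\big)=2\delta.$$
This completes the proof of Theorem 2.1. ∎

## 5. The Higher-Dimensional Case

### 5.1. A local model

**Lemma 5.1.** *Let $d\ge2$ and $\Gamma\ge1$. There are $\eta>0$ and smooth positive functions $A_1,A_2$ near $[-\eta,\eta]$ with the following properties.*

1. *$1+A_1>\Gamma(1+A_2)$, and $zA_j'(z)>0$ for $z\ne0$.*
2. *For any $\varepsilon>0$ and $\ell\ge0$, put*
$$R_j=\varepsilon^{-1}(1+A_j)^{-1/2},\qquad\lambda_\ell=1+\varepsilon^2\mu_\ell.\tag{5.1}$$
*Then equation (3.2) with $\lambda=\lambda_\ell$ has the same solutions for $(A_1,R_1)$ as for $(A_2,R_2)$.*

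*Proof.* Let $a:\mathbb R\to]0,\infty[$ be the inverse of the increasing diffeomorphism
$$A\mapsto\tfrac32\log A+\tfrac p2\log(1+A).$$
Its logarithmic derivative is
$$h=\frac{a'}a=\frac2{3+p\,a/(1+a)}.$$
This function is strictly decreasing because $p\ge1$. Put $G=h-h'-h^2$.

Take a function $y(z)$ and a constant $c$, and let $A=a(y+c)$ and $R=\varepsilon^{-1}(1+A)^{-1/2}$. Then
$$\frac{A'}2-pA\frac{R'}R=Ay'-A',\qquad\mu_\ell R^{-2}-\lambda_\ell=\varepsilon^2\mu_\ell A-1.$$
After division by $A$, equation (3.2) becomes
$$w''+y'w'+(y''+q_c)w=\varepsilon^2\mu_\ell w,\tag{5.2}$$
where
$$q_c=\frac{1+A'y'-A''}{A}=\frac1{a(y+c)}-h(y+c)y''+G(y+c)y'^2.$$
The constant $c$ enters (5.2) only through $q_c$.

Fix $c>0$ so large that $1+a(c)>\Gamma(1+a(0))$. The condition $q_c=q_0$ is the differential equation
$$\big(h(y)-h(y+c)\big)y''=\frac1{a(y)}-\frac1{a(y+c)}+\big(G(y)-G(y+c)\big)y'^2.$$
It involves neither $\varepsilon$ nor $\ell$, and the coefficient of $y''$ is positive. Let $y$ be its local solution with $y(0)=y'(0)=0$. Since $a$ is increasing, $y''(0)>0$. The functions $A_1=a(y+c)$ and $A_2=a(y)$ then have both properties when $\eta$ is small. ∎

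### 5.2. Matching finitely many modes

We call $(f,R^pf'/v)$ the *Cauchy data* of a solution of (3.1).

**Lemma 5.2.** *Let $R$ and $v^0$ be smooth and positive on $I=[\alpha,\beta]$. Suppose that the functions*
$$\nu_\ell=(\lambda_\ell-\mu_\ell R^{-2})^{1/2},\qquad1\le\ell\le N,$$
*are positive and linearly independent on $I$. Let $L_\ell^\alpha,L_\ell^\beta\subset\mathbb R^2$ be lines through the origin.*

*Then there is $\psi\in C_c^\infty(]\alpha,\beta[)$, $\psi\ge0$, with the following property. For $v=v^0+\psi$ and each $1\le\ell\le N$, equation (3.1) with $\lambda=\lambda_\ell$ has a nonzero solution whose Cauchy data lie in $L^\alpha_\ell$ at $\alpha$ and in $L^\beta_\ell$ at $\beta$.*

*Proof.* We use the classical Prüfer substitution. Put $Z_\ell=R^p\nu_\ell$, and write
$$(Z_\ell f,\;R^pf'/v)=\varrho\,(\sin\vartheta_\ell,\cos\vartheta_\ell),\qquad \varrho>0.$$
Equation (3.1) gives
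$$\vartheta_\ell'=v\,\nu_\ell+\frac{Z_\ell'}{Z_\ell}\sin\vartheta_\ell\cos\vartheta_\ell.\tag{5.3}$$
The function $Z_\ell$ does not depend on $v$. The required conditions therefore take the form $\vartheta(\alpha)=\vartheta^\alpha$ and $\vartheta(\beta)\in\vartheta^\beta+\pi\mathbb Z^N$, where $\vartheta^\alpha,\vartheta^\beta\in\mathbb R^N$ do not depend on $v$.

By linear independence, there are interior points $z_1,\dots,z_N$ with $\det(\nu_\ell(z_i))\ne0$. Take nonnegative $\chi_i\in C_c^\infty(]\alpha,\beta[)$ of integral one, concentrated near $z_i$, so that the matrix $\Theta=(\int\nu_\ell\chi_i)_{\ell,i}$ is invertible.

For $\tau\in[0,\infty[^N$, solve (5.3) with $v=v^0+\sum\tau_i\chi_i$ and $\vartheta(\alpha)=\vartheta^\alpha$. The last term of (5.3) is bounded independently of $\tau$. Hence
$$\Theta^{-1}\vartheta(\beta)=\tau+e(\tau),$$
where $e$ is continuous and $|e|\le C$ on $[0,\infty[^N$.

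The translated lattice $\Theta^{-1}(\vartheta^\beta+\pi\mathbb Z^N)$ contains a point $\tau^*$ whose coordinates all exceed $C$. The map $\tau\mapsto\tau^*-e(\tau)$ sends the closed ball of center $\tau^*$ and radius $C$ into itself. By Brouwer's theorem it has a fixed point $\tau$, and $\psi=\sum\tau_i\chi_i$ has the required property. ∎

### 5.3. Proof of Theorem 2.2

**Step 1: The metrics in $\omega$.** Take $A_1,A_2$ from Lemma 5.1. Fix $\varepsilon$ so small that $\varepsilon^2\mu_NA_j<1$ on $[-\eta,\eta]$, and define $R_j$ and $\lambda_\ell$ by (5.1). The inequality $1+A_1>\Gamma(1+A_2)$ implies $A_1>\Gamma A_2$. So the two radial metrics satisfy $K_1>\Gamma K_2$.

Transport both metrics to $\overline\omega$ by the increasing affine map from $[-\eta,\eta]$ onto $[r_-,r_+]$, and use the coordinate $r$ from now on. The two equations (3.2) with $\lambda=\lambda_\ell$ still have the same solutions. Choose a nonzero one, $w_\ell$, for each $1\le\ell\le N$.

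**Step 2: A first extension.** We have $R_j'(r_-)>0>R_j'(r_+)$. Extend $R_j$ and $v_j$ to smooth positive functions on $]0,1]$ such that:

- $R_j'>0$ on $]0,r_-]$ and $R_j'<0$ on $[r_+,1]$;
- $R_j=c_jr$ and $v_j=c_j$ near $0$, for constants $c_j>0$;
- $R_2>\sqrt\Gamma R_1$ and $v_2>\sqrt\Gamma v_1$.

To do so, extend $R_1$ first. On two very short intervals adjacent to $[r_-,r_+]$, interpolate convexly between the model's $(\log R_2)'$ and $(\log R_1)'$. Beyond them, take $(\log R_2)'=(\log R_1)'$. This preserves the signs and the strict inequality, and gives $c_2>\sqrt\Gamma c_1$. The pair $(v_1,v_2)$ is then extended by a partition of unity.

**Step 3: Producing eigenfunctions.** Let $I_-=[r_--\sigma,r_-]$ and $I_+=[r_+,r_++\sigma]$, with $\sigma>0$ small. Fix $j$, and put $X=\varepsilon^{-2}R_j^{-2}-1$. By the choice of $\varepsilon$,
$$\nu_\ell^2=\lambda_\ell-\mu_\ell R_j^{-2}=1-\varepsilon^2\mu_\ell X>0\quad\text{on }I_\pm,\qquad 1\le \ell\le N.$$
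On each of $I_\pm$, the function $X$ ranges over a nontrivial interval. A relation $\sum_\ell\gamma_\ell\sqrt{1-\varepsilon^2\mu_\ell X}=0$ there extends analytically to all $X<(\varepsilon^2\mu_N)^{-1}$. Expanding at $X=0$ gives $\sum_\ell\gamma_\ell\mu_\ell^k=0$ for all $k\ge0$, so $\gamma=0$. Thus Lemma 5.2 applies on $I_-$ and on $I_+$.

We use the lines spanned by the Cauchy data of the following solutions of (3.1):

- at $r_\pm$, the solution $w_\ell/(v_jR_j^p)$ on $[r_-,r_+]$;
- at $r_++\sigma$, a nonzero solution on $[r_++\sigma,1]$ that vanishes at $1$;
- at $r_--\sigma$, the solution on $]0,r_--\sigma]$ that equals $r^{1-d/2}J_{\ell+d/2-1}(c_j\sqrt{\lambda_\ell}\,r)$ near $0$, where $J$ denotes the Bessel function. Its product with any $Y\in\mathscr H_\ell$ is smooth at the origin.

Apply the lemma first for $j=1$, on both intervals. This adds a function $\psi_1\ge0$ to $v_1$. Replace $v_2$ by $v_2+\sqrt\Gamma\psi_1$, and then apply the lemma for $j=2$. The inequality $K_1>\Gamma K_2$ is preserved, and the metrics change only inside $I_\pm$.

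After multiplying the pieces by nonzero constants, we obtain solutions $f_{j,\ell}$ of (3.1) on $]0,1]$ with $v_jR_j^pf_{j,\ell}=w_\ell$ on $[r_-,r_+]$. For $0\ne Y\in\mathscr H_\ell$, the function $f_{j,\ell}Y$ is smooth on $\overline\Omega$ and vanishes on $\partial\Omega$. By (3.3),
$$0\neq(b_2f_{1,\ell}Y,\,-b_1f_{2,\ell}Y)\in\mathcal I_{\lambda_\ell},\qquad1\le\ell\le N.$$
The numbers $\lambda_\ell$ are distinct.

**Step 4: Geometric control.** Step 3 did not change $R_1$ or $R_2$. By Lemma 3.3, (H) holds in some time $T_0$. Now multiply $K_1$ and $K_2$ by the same constant $k^2$, with $k>T_0/T$. This divides the geometric control time by $k$, multiplies the eigenvalues by $k^2$, and preserves the ordering and the invisible modes. So (H) holds in time $T$. The bound on the codimension follows from Lemma 3.2. ∎

## 6. Analytic Metrics and Control on the Whole Domain

### 6.1. Proof of Theorem 2.3

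Let $(\phi_j)\in\mathcal I_\lambda$ and $w_j=b_j\kappa_j\phi_j$. If the $K_j$ are analytic, so are the $w_j$. Under either alternative in the second assumption, we thus have $\sum_jw_j=0$ throughout $\Omega$.

**The case $n=2$.** The operator $\Delta_1-\Delta_2$ is uniformly elliptic, with smooth coefficients and no zeroth order term. Its Dirichlet problem is therefore solvable [5, Theorem 6.14]: there is $u\in C^2(\overline\Omega)$ with $(\Delta_1-\Delta_2)u=w_1$ and $u|_{\partial\Omega}=0$. Using $w_2=-w_1$ and Green's formula for each metric, we get
$$\int_\Omega w_1^2\,dx=\int_\Omega(w_1\Delta_1u+w_2\Delta_2u)\,dx=-\lambda\int_\Omega(w_1+w_2)u\,dx=0.$$
Hence $\phi_1=\phi_2=0$.

**The case $n=3$, $d=1$.** Suppose that the mode is nonzero. By the previous case, none of its components is zero. Let $\theta_j$ be the primitive of $\sqrt{\lambda/K_j}$ that vanishes at the left end of $\Omega$. Then
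$$w_j=a_j\theta_j'\sin\theta_j,\qquad a_j\ne0,\qquad0<\theta_1'<\theta_2'<\theta_3',$$
and $\theta_j\in\pi\mathbb Z$ at the right end.

Across any nodal interval of $w_2$, the phase $\theta_3$ increases by more than $\pi$. So the interval contains a zero of $w_3$, and at that point $w_1w_2<0$. On the first nodal interval, $0<\theta_1<\theta_2<\pi$. Hence $a_1a_2<0$.

The difference $\theta_2-\theta_1$ increases from $0$ to a positive multiple of $\pi$, so it equals $\pi$ at some $x_*\in\overline\Omega$. Take a nodal interval $J=\{k\pi<\theta_2<(k+1)\pi\}$ whose closure contains $x_*$. For $x\in J\setminus\{x_*\}$, the number $\theta_1(x)+\pi$ lies strictly between $\theta_2(x_*)$ and $\theta_2(x)$. Thus $\sin\theta_1\sin\theta_2<0$ on all of $J$. This gives $a_1a_2>0$, a contradiction.

In both cases, exact controllability under (H) follows from Lemma 3.2. ∎

### 6.2. Proof of Theorem 2.4

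Use the coordinate $z=|x|-2\in[-1,1]$. For $(t_1,t_2,t_3)=(\frac34,\frac12,\frac14)$, set
$$w_j(z)=(1-z^2)(1-t_jz^2),\qquad W_j(z)=\int_0^zw_j.$$
The $w_j$ are even, positive on $]-1,1[$, and have simple zeros at $\pm1$. They satisfy
$$w_1-2w_2+w_3=0.\tag{6.1}$$
We construct ordered metrics for which $w_j$ solves (3.2) with $\lambda=1$.

**Step 1: The spherical part.** Let
$$\alpha_j=-\frac{W_j(1)}{w_j'(1)}=\frac{5-t_j}{15(1-t_j)},\qquad\text{so that}\qquad\alpha_1=\frac{17}{15}>\alpha_2=\frac35>\alpha_3=\frac{19}{45}.$$
The odd polynomial $\alpha_jw_j'+W_j$ vanishes at $\pm1$. Hence $\beta_j=(\alpha_jw_j'+W_j)/w_j$ is odd and analytic on $[-1,1]$. Moreover,
$$\beta_j(1)=\alpha_j\frac{w_j''(1)}{w_j'(1)}=\alpha_j\frac{1-5t_j}{1-t_j}<0.\tag{6.2}$$
Let $S_j>0$ solve $p\,\alpha_jS_j'/S_j=\beta_j$. These functions are even and analytic. We choose their multiplicative constants so that $S_1<S_2<S_3$ on $[-1,1]$, and put $R_j=S_j/\varepsilon$.

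**Step 2: The radial part.** For $w=w_j$ and $R=R_j$, the expression differentiated on the left of (3.2) is
$$\mathcal L_j(A)=Aw_j'+\Big(\frac{A'}2-pA\frac{S_j'}{S_j}\Big)w_j=\frac{S_j^{2p}}{2w_j}\big(Aw_j^2S_j^{-2p}\big)'.$$
It is linear in $A$, and $\mathcal L_j(\alpha_j)=\alpha_jw_j'-\beta_jw_j=-W_j$. Define
$$F_j(z)=\int_0^zS_j^{-2}w_j,\qquad\widetilde A_j(z)=\frac{2S_j(z)^{2p}}{w_j(z)^2}\int_{-1}^zF_jw_jS_j^{-2p}.$$
The last integrand is odd and vanishes at $\pm1$. Its integral therefore vanishes to second order at both ends, and $\widetilde A_j$ is analytic on $[-1,1]$. By construction, $\mathcal L_j(\widetilde A_j)=F_j$.

Set $A_j=\alpha_j+\varepsilon^2\mu_\ell\widetilde A_j$. Then
$$\big(\mathcal L_j(A_j)\big)'=-w_j+\varepsilon^2\mu_\ell S_j^{-2}w_j=(\mu_\ell R_j^{-2}-1)w_j,$$
which is (3.2) with $\lambda=1$.

**Step 3: Conclusion.** For small $\varepsilon$ we have $A_1>A_2>A_3>0$. Since also $R_1<R_2<R_3$, the analytic metrics $g_j=A_j^{-1}dz^2+R_j^2g_{\mathbb S^p}$ satisfy $K_1>K_2>K_3$ on $\overline\Omega$.

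By (6.2) and parity, $R_j'(1)<0<R_j'(-1)$. Lemma 3.3 then gives (H) with $\omega=\Omega$ for every $T>0$.

For $Y\in\mathscr H_\ell$, the function $\phi_j=A_j^{1/2}R_j^{-p}w_jY$ solves $-\Delta_j\phi_j=\phi_j$ and vanishes on $\partial\Omega$. By (3.3) and (6.1),
$$(\phi_1/b_1,\,-2\phi_2/b_2,\,\phi_3/b_3)\in\mathcal I_1.$$
Hence $\dim\mathcal I_1\ge\dim\mathscr H_\ell$, and Lemma 3.2 completes the proof. ∎
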